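# Exact Speed Limits for Undirected Average Consensus Without Extra Peak Control Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast integrator agents on an undirected graph can average static references without exceeding the peak control effort of the Laplacian algorithm. The limits apply to all protocols, including nonlinear and centralized ones. Rates are taken uniformly over weighted graphs of every size whose nonzero Laplacian eigenvalues lie in $[a,b]$. If no agent may exceed its own delay-free peak, the supremum of the achievable rates is $aK(a/b)$, where $K$ is the complete elliptic integral of the first kind. Linear periodic outdated feedback with bounded delays approaches this limit, whereas graph-independent feedback weights that sum to one give no acceleration. If the agents need only respect the largest peak in the network, the supremum is $2\sqrt{ab}\operatorname{artanh}\sqrt{a/b}$. As $b\to\infty$, the two acceleration factors tend to $\pi/2$ and $2$. For every fixed connected graph, we also find the minimum time to exact consensus under the first constraint, up to an explicit square-root error term.

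## I. Introduction

In average consensus, networked agents use information from their neighbors to agree on the mean of their reference values. The standard solution feeds each agent's disagreement with its neighbors to an integrator. On a connected undirected graph it converges at the rate $\lambda_2$, the smallest nonzero Laplacian eigenvalue [2]. A larger gain raises this rate and the control effort in the same proportion. Any proposed acceleration should therefore be assessed at a fixed level of effort.

Outdated feedback has been proposed as a source of such acceleration. Delaying the whole disagreement term can multiply the rate by up to Euler's number [3], [4]. Cao and Ren [5] delay half of the term and examine the resulting effort. Moradian and Kia [1] treat every affine combination of one current and one outdated term, and seek the fastest combination that requires no extra effort. These works optimize over one or two parameters. They leave open how much acceleration is possible at all, and whether outdated feedback can deliver it.

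We answer both questions for static references, which is the setting of the effort analysis in [1]. We distinguish an *individual* constraint, under which no agent exceeds its own delay-free peak input, from a *shared* constraint, under which no agent exceeds the largest of these peaks. Rates are uniform over connected undirected weighted graphs with nonzero Laplacian spectrum in $[a,b]$, where $a<b$.

- On a known graph, the minimum time to exact consensus under the individual constraint is $\Theta+O(\sqrt{\Theta/\lambda_2})$. Here $\Theta$ is twice the largest sum of reciprocals of the distinct nonzero eigenvalues visible to one agent (Theorem IV.1).
- The optimal rate under the individual constraint is $aK(a/b)$. Periodic outdated feedback approaches it with no additional communication (Theorem IV.2).
- Under that constraint, graph-independent weights that sum to one cannot beat the delay-free rate $a$, however many delays are used (Theorem IV.3). This covers the algorithms of [1], [3]–[5].
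- The optimal rate under the shared constraint is $2\sqrt{ab}\operatorname{artanh}\sqrt{a/b}$. A distributed saturated protocol that knows the effort bound approaches it (Theorem IV.4).

In discrete time, where the cost is the number of steps, optimal worst-case rates for periodic gains and for local memory are given in [6], [7]. Recovering the average from an agent's own history is an idea of [8]. Our saturated protocol follows the architecture of Kia, Cortés and Martínez [9]. Our auxiliary results are related to infinite–finite range inequalities for exponential sums [10], to the potential theory of Zolotarev's problem [11], and to the entropy inequalities of Ledrappier and of Gouëzel, Mathéus and Maucourant (see [12]). To our knowledge, the limits above are new.

*Organization*: Sections II and III fix the notation and the problem. Section IV contains the main results, Section V an example, and Section VI the conclusions. Four auxiliary lemmas are stated in Appendix A and proved in Appendix B.

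## II. Notations and Preliminaries

For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. A hat denotes the Laplace transform of a function or measure on $[0,\infty)$. If $F=\hat m$, then $\|F\|_{\rm TV}$ is the total variation of $m$. This norm is submultiplicative and bounds $|F|$ on $\operatorname{Re}\lambda\ge0$. We write
$$K(k)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}.$$

For a finite multiset $\Lambda\subset(0,\infty)$, define
$$B_\Lambda(\lambda)=\prod_{\mu\in\Lambda}\frac{\mu-\lambda}{\mu+\lambda},\qquad \Theta(\Lambda)=-B_\Lambda'(0)=\sum_{\mu\in\Lambda}\frac2\mu .$$
Let $E_\Lambda$ be the real span of the functions $s^le^{-\mu s}$, where $\mu\in\Lambda$ and the integer $l\ge0$ is less than the multiplicity of $\mu$.

All graphs are connected and undirected, with $N\ge2$ nodes and weights $w_{ij}\ge0$. The Laplacian $(Lx)^i=\sum_jw_{ij}(x^i-x^j)$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_N$ besides its simple eigenvalue $0$. For $0<a<b\le\infty$, the class $\mathbb G(a,b)$ consists of all graphs, of any size, with $a\le\lambda_2$ and $\lambda_N\le b$. We use the following standard construction.

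**Lemma II.1** (A graph with prescribed spectrum). For every finite nonempty set $\Lambda\subset(0,\infty)$ there is a graph on $|\Lambda|+1$ nodes with nonzero spectrum $\Lambda$. It has orthogonal eigenvectors $h_\mu$, $\mu\in\Lambda$, with $h_\mu^1=1$ and $\|h_\mu\|^2\le2|\Lambda|^2$.

*Proof.* Write $\Lambda=\{\mu_1>\dots>\mu_n\}$ and set $\mu_{n+1}=0$. Let $L_j$ be the Laplacian of the unit-weight complete graph on the first $j+1$ nodes, and put $L=\sum_j(\mu_j-\mu_{j+1})L_j/(j+1)$. The vector $h=(1,\dots,1,-k,0,\dots,0)$ with $k$ ones satisfies $L_jh=(j+1)h$ for $j\ge k$, and $L_jh=0$ for $j<k$. Hence $Lh=\mu_kh$. ∎

## III. Problem Definition

The agents obey
$$\dot x(t)=u(t),\qquad x(0)=r\in\mathbb R^N.$$
Their error is $z(t)=x(t)-r^{\rm avg}\mathbf 1$, where $r^{\rm avg}$ is the mean of $r$. We absorb the gain into the edge weights, so the delay-free algorithm is $u=-Lx$. Its input and peak efforts are
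$$v(s)=-Le^{-sL}r,\qquad U^i=\sup_{s\ge0}|v^i(s)|,\qquad U=\max_iU^i .$$
Since $e^{-sL}$ is stochastic, $U=\|Lr\|_\infty$.

A *protocol* is any rule that assigns a measurable input $u$ to each graph and each $r$. The individual and shared constraints require, for every graph under consideration and all $r$, $i$ and $t$,
$$|u^i(t)|\le U^i,\tag{I}$$
$$|u^i(t)|\le U.\tag{S}$$
Constraint (I) implies (S), which is the criterion used in [1]. Because $z(0)=-\int_0^\infty v$, constraint (I) gives
$$|z^i(t)|\ge\Big|\int_0^\infty v^i(s)\,ds\Big|-tU^i.\tag{1}$$

A protocol *has rate* $\rho>0$ on $\mathbb G(a,b)$ if there is a constant $\kappa$, independent of the graph and of $r$, such that
$$\|z(t)\|\le\kappa e^{-\rho t}\|z(0)\|,\qquad t\ge0.\tag{2}$$
The best rate of the delay-free algorithm is $a$. Uniformity in (2) is essential, since on each fixed graph consensus turns out to be possible in finite time.

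An *outdated-feedback law* is a protocol of the form
$$u(t)=-\int_{[0,t]}Lx(t-s)\,\mathsf k_t(ds).\tag{3}$$
The signed measures $\mathsf k_t$ are measurable in $t$, have locally bounded total variation, and do not depend on the graph or on $r$. Such a law conserves the average, and each agent only stores its own disagreement signal. The algorithm of [1] has $\mathsf k_t=(1-\mathsf k)\delta_0+\mathsf k\delta_\tau$ for $t\ge\tau$, and $\mathsf k_t=(1-\mathsf k)\delta_0$ before that.

**Remark III.1** (Convex weights need not preserve effort). Theorem IV.3(a) of [1] asserts (S) for $0<\mathsf k\le1$ and all stabilizing delays. Its proof passes to eigenvector coordinates, which do not preserve the maximum norm, and the assertion fails.

To see this, join a center to nine paths of length two, with unit weights. Then $\lambda_N\le11$, so $\mathsf k=1$ and $\tau=1/8<\pi/(2\lambda_N)$ give a stable algorithm. Choose $r$ so that $Lr$ equals $-1$ at the center, $1$ at its neighbors and $-8/9$ at the leaves. These entries sum to zero, and $U=1$. However, $u(3\tau)=-(I-\tau L)Lr$ has modulus $5/4$ at the center.

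## IV. Accelerating Average Consensus Without Extra Effort

We begin with a fixed graph. Let $\Lambda_i$ be the set of distinct nonzero eigenvalues that have an eigenvector not vanishing at node $i$. As $r$ varies, $v^i$ ranges over exactly $E_{\Lambda_i}$.

**Theorem IV.1** (Minimum time on a given graph). Let $\Theta=\max_i\Theta(\Lambda_i)$. Let $T^\star$ be the infimum of the times at which some protocol obeying (I) reaches $z=0$ for every $r$. Then
$$\Theta-6\sqrt{\Theta/\lambda_2}\ \le\ T^\star\ \le\ \Theta+3\sqrt{\Theta/\lambda_2}.$$
To meet the upper bound, each agent runs the delay-free algorithm and then holds one linear combination of its own outdated feedback. The weights depend on $\Lambda_i$, $\Theta$ and $\lambda_2$.

*Proof.* Choose $i$ with $\Theta(\Lambda_i)=\Theta$, and choose $r$ so that $v^i$ is the function of Lemma A.2 with $a=\lambda_2$. The lower bound follows from (1).

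For the upper bound, rescale time so that $\lambda_2=1$. Then $\Theta\ge2$. Set
$$q=\Theta^{1/3},\qquad \sigma=1/q,\qquad T=q^3+q+q\log(2q)\le4q^3.$$
Since $\sigma^2<2/3$, we have $\operatorname{artanh}\sigma\le\sigma+\sigma^3$. Lemma A.1 therefore applies to each $\Lambda_i$ with $j=1$ and $\delta\le1/(2q)$. It gives $\nu_i$ with
$$\|\nu_i\|_1\le q,\qquad \int_0^T\nu_iv^i=\int_T^\infty v^i\quad\text{for all }r.$$

Let the agents run the delay-free algorithm on $[0,T)$. On $[T,T+q)$, agent $i$ applies the constant input $q^{-1}\int_0^T\nu_iv^i$, and then it stops. This obeys (I), and the total displacement is $\int_0^\infty v^i=r^{\rm avg}-r^i$. Finally, $T+q\le q^3+3q^{3/2}$. ∎

Thus $T^\star/\Theta\to1$ along any sequence of graphs with $\lambda_2\Theta\to\infty$. If the spectrum is simple and some agent sees every eigenvalue, $\Theta$ is twice the trace of the pseudoinverse of $L$.

We next assume that only bounds on the spectrum are known.

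**Theorem IV.2** (Optimal rate under the individual constraint). Let $0<a<b\le\infty$, and let
$$\rho_{\rm I}=aK(a/b),$$
which equals $\pi a/2$ for $b=\infty$.

(a) No protocol obeying (I) has a rate greater than $\rho_{\rm I}$ on $\mathbb G(a,b)$.

(b) For each $0<\rho<\rho_{\rm I}$, some law (3) obeys (I) and has rate $\rho$ on $\mathbb G(a,b)$. It can be chosen periodic, with bounded delays and with every $\mathsf k_t$ of total variation at most one.

*Proof of (a).* It suffices to treat finite $b$, since the classes increase with $b$. Choose $\Lambda=\{\mu_1,\dots,\mu_n\}\subset[a,b]$ to maximize $\prod_{j<k}|\mu_j-\mu_k|/(\mu_j+\mu_k)$. These points are distinct. Write $\Theta=\Theta(\Lambda)\ge2n/b$. Maximality in each variable and Lemma A.3 give
$$|B_{\Lambda\setminus\{\mu\}}(\mu)|=\max_{[a,b]}|B_{\Lambda\setminus\{\mu\}}|\ge e^{-\rho_{\rm I}\Theta},\qquad\mu\in\Lambda.$$
The function $g=\sum c_\mu e^{-\mu s}$ of Lemma A.2 therefore has $|c_\mu|\le2e^{\rho_{\rm I}\Theta}$.

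On the graph of Lemma II.1, take
$$r=-\sum_{\mu\in\Lambda}c_\mu h_\mu/\mu.\tag{4}$$
Then $v^1=g$, $U^1\le1$ and $\|z(0)\|\le3a^{-1}n^{3/2}e^{\rho_{\rm I}\Theta}$. For large $n$, the time $t_n=\Theta-6\sqrt{\Theta/a}-1$ is positive, and (1) gives $|z^1(t_n)|\ge1$. Hence (2) requires
$$1\le3\kappa a^{-1}n^{3/2}e^{\rho_{\rm I}\Theta-\rho t_n}.$$
Letting $n\to\infty$ gives $\rho\le\rho_{\rm I}$.

*Proof of (b).* Assume first that $b<\infty$.

*Step 1: the map over one period.* By Lemma A.3, we can choose a multiset $\Lambda\subset[a,b]$, a small $\sigma\in(0,a)$ and a number $T_0$ such that
$$\sigma T_0>a\,\Theta(\Lambda)\operatorname{artanh}(\sigma/a),\qquad \max_{[a,b]}|B_\Lambda|<e^{-\rho T_0}.\tag{5}$$
Apply Lemma A.1 with $j=2$ and $T=nT_0$ to $n$ copies of $\Lambda$, and call the resulting kernel $\psi$. By (5), $\delta$ decays exponentially in $n$, so $\eta:=\|\psi\|_1\to0$. Define
$$A(\lambda)=\frac{1-e^{-\lambda}}{\lambda},\qquad \Phi(\lambda)=A(\lambda)^2\big(e^{-T\lambda}-\lambda^2\hat\psi(\lambda)\big).$$
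Since $\int_T^\infty(s-T)e^{-\lambda s}ds=e^{-T\lambda}/\lambda^2$, the identity in Lemma A.1 shows that $\Phi$ vanishes at all zeros of $B_\Lambda^n$, with multiplicity.

*Step 2: bounds on all powers.* The factor $A^2$ supplies dissipation, a device familiar from the maximum-norm stability of difference schemes [13]. For $m\ge2$, $A^m$ is the transform of the unimodal density of a sum of $m$ independent uniform variables on $[0,1]$. By Fourier inversion its maximum is $O(m^{-1/2})$. Also $\|\lambda A\|_{\rm TV}=2$. Hence $\|\lambda A^m\|_{\rm TV}\le C_0/\sqrt m$ for all $m\ge1$, with $C_0$ absolute.

For $1\le j\le k$, take $m=\lfloor k/j\rfloor\ge k/(2j)$ and use $\|A\|_{\rm TV}=1$. This gives
$$\|\lambda^{2j}A^{2k}\|_{\rm TV}\le\|\lambda A^m\|_{\rm TV}^{2j}\le(2C_0^2j/k)^j.$$
The binomial theorem and $\binom kj\le(ek/j)^j$ now yield
$$\sup_{k\ge0}\|\Phi^k\|_{\rm TV}\le\Gamma:=\sum_{j\ge0}(2eC_0^2\eta)^j,\qquad \Gamma\to1\ \text{ as }n\to\infty.\tag{6}$$
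By the maximum principle for $\Phi/B_\Lambda^n$, we have $|\Phi|\le\Gamma|B_\Lambda|^n$ on the right half-plane. Put $P=T+4$. By (5), we may fix $n$ so large that $\eta\le1/2$ and
$$\max_{[a,b]}|\Phi|\le e^{-\rho\Gamma P}.\tag{7}$$

*Step 3: realization.* Let $H$ be the distribution function of a sum of two independent uniform variables on $[0,1]$, set to zero outside $[0,2]$. Then $A^2=e^{-2\lambda}+\lambda\hat H$ and $\|H\|_1=1$. Therefore
$$\Phi=e^{-(T+2)\lambda}-\lambda\hat\nu,\qquad \hat\nu=(1-e^{-\lambda})A\hat\psi-e^{-T\lambda}\hat H,$$
where $\nu$ is supported in $[0,T+2]$ and $\|\nu\|_1\le2\eta+1\le2$. For $k=0,1,\dots$, use the law
$$u(kP+t)=\begin{cases}-Lx(kP+t),&0\le t<T+2,\\[2pt] -\frac12\int_0^{T+2}\nu(s)\,Lx(kP+s)\,ds,&T+2\le t<P.\end{cases}\tag{8}$$
It gives $z((k+1)P)=\Phi(L)z(kP)$. Within a period, $z$ follows a contraction and then a line segment to its final value. By (7), its norm never exceeds $\|z(kP)\|$.

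Write $\Phi^k=\hat m_k$. During the first phase,
$$u(kP+t)=\Phi(L)^kv(t)=\int v(t+s)\,m_k(ds),$$
so $|u^i|\le\Gamma U^i$ by (6). The same bound holds in the second phase because $\|\nu\|_1\le2$. The slowed trajectory $x(t/\Gamma)$ is generated by a periodic law (3) with the stated properties, and it obeys (I). By (7), it satisfies (2) with $\kappa=e^{\rho\Gamma P}$.

*Step 4: the case $b=\infty$.* Choose $\theta>0$ with $(1+\theta)\rho<\pi a/2$, and $b_0>a$ with $\theta b_0>(1+\theta)\rho$. Carry out Step 1 for $[a,b_0]$ and the rate $(1+\theta)\rho$. Lengthen the first phase by $\theta T$ and shift $\nu$ by the same amount. This replaces $\Phi$ by $e^{-\theta T\lambda}\Phi$ and $P$ by $(1+\theta)T+4$, and preserves (6). The new map is bounded by $\Gamma e^{-\theta Tb_0}$ on $[b_0,\infty)$. Thus (7) holds on all of $[a,\infty)$ for large $n$, and Step 3 applies. ∎

The weights of the law just constructed do not always sum to one. The next result shows that this departure from [1] is necessary.

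**Theorem IV.3** (Affine combinations cannot accelerate). Let $0<a<b\le\infty$. Suppose that a law (3) obeys (I) on $\mathbb G(a,b)$, and that $\mathsf k_t([0,t])=1$ for all $t\ge\tau$, for some $\tau\ge0$. Then it has no rate greater than $a$ on $\mathbb G(a,b)$.

*Proof.* We may assume that $b$ is finite and that the law has a positive rate. Picard iteration gives $x(t)=p_t(L)r$, where $p_t$ is entire and $p_t(0)=1$. By (2), $p_t\to0$ on $[a,b]$. For $s\le t$, let $q_{s,t}=(p_s-p_t)/\lambda$. This function is entire, and $q_{s,t}(0)=t-s$ when $s\ge\tau$.

Apply (I) to agent 1 with the initial state (4), for an arbitrary finite set $\Lambda\subset[a,b]$ and arbitrary real $c_\mu$. We obtain
$$\Big|\sum_\mu c_\mu q_{s,t}(\mu)\Big|=|x^1(t)-x^1(s)|\le(t-s)\sup_{s'\ge0}\Big|\sum_\mu c_\mu e^{-\mu s'}\Big|.$$
The Hahn–Banach and Riesz theorems on $C_0[0,\infty)$ provide a measure $m_{s,t}$ of total variation at most $t-s$ with $\hat m_{s,t}=q_{s,t}$ on $[a,b]$. Analyticity and continuity extend this identity to $[0,\infty)$. For $s\ge\tau$ the total mass is $t-s$, so $m_{s,t}\ge0$.

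By uniqueness of Laplace transforms, these measures add over adjacent time intervals. For $s\ge\tau$, therefore, $m_{s,t}$ increases as $t\to\infty$ to a nonnegative measure $m_{s,\infty}$, and
$$\hat m_{s,\infty}=p_s/\lambda=1/\lambda-\hat m_{0,s}\quad\text{on }[a,b].$$
Hence $m_{s,\infty}$ is Lebesgue measure minus $m_{0,s}$, so it gives $[0,s+1]$ mass at least one. It follows that $p_s(a)\ge ae^{-a(s+1)}$, which excludes every rate above $a$. ∎

Under the shared constraint, lightly loaded agents have spare capacity and the limit is higher.

**Theorem IV.4** (Optimal rate under the shared constraint). Let $0<a<b\le\infty$, and let
$$\rho_{\rm S}=2\sqrt{ab}\,\operatorname{artanh}\sqrt{a/b},$$
with $\rho_{\rm S}=2a$ for $b=\infty$.

(a) No protocol obeying (S) has a rate greater than $\rho_{\rm S}$ on $\mathbb G(a,b)$.

(b) If $0<\rho<\rho_{\rm S}$ and $h>\rho/a$, the protocol
$$\dot y=-hLy,\quad y(0)=r,\qquad u^i=\operatorname{sat}_U\big(2\rho(y^i-x^i)\big)\tag{9}$$
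obeys (S) and has rate $\rho$ on $\mathbb G(a,b)$. Here $y$ is an auxiliary communicated variable, and $\operatorname{sat}_U$ clips its argument to $[-U,U]$.

*Proof of (a).* Fix $a<a'<b'<b$. Define $p>q>0$ by $\sqrt p-\sqrt q=\sqrt{a'}$ and $\sqrt p+\sqrt q=\sqrt{b'}$, and let $Q=p/q$. Choose a positive integer $n_0$ with $(1-1/n_0)a'>a$.

Take layers $j=0,\dots,n$ with $n_j=\lceil n_0Q^j\rceil$ nodes, and a layer $n+1$ with $M$ nodes. Join layers $j$ and $j+1$ completely, with equal weights of total $pn_0Q^j$. Join all pairs in the last layer with weight $a'/M$. Put $\theta_j=n_0Q^j/n_j\in[1-1/n_0,1]$.

Let $L_0$ be the principal submatrix of $L$ on layers $0,\dots,n$. It does not depend on $M$. On vectors that are constant on layers, it acts by
$$(L_0f)_j=\theta_j\big[p(f_j-f_{j+1})+q(f_j-f_{j-1})\big],$$
where $f_{n+1}=0$ and the $q$ term is absent for $j=0$. The operator in brackets is diagonally similar to the symmetric tridiagonal matrix $J$ with diagonal $(p,p+q,\dots,p+q)$ and off-diagonal entries $-\sqrt{pq}$. By Gershgorin's theorem, the spectrum of $J$ lies in $[a',b']$. Zero-sum vectors supported on layer $j$ are eigenvectors of $L_0$ with eigenvalue $\theta_jJ_{jj}$. Thus the spectrum of $L_0$ lies in $[(1-1/n_0)a',b']\subset(a,b)$.

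For fixed $n$, the matrix $L$ differs from $\operatorname{diag}(L_0,\,a'(I-\mathbf 1\mathbf 1^\top/M))$ by $O(M^{-1/2})$ in norm. The graph therefore belongs to $\mathbb G(a,b)$ for large $M$.

Let $r=f_j$ on layer $j$, where
$$f_{n+1}=0,\qquad f_j-f_{j+1}=\frac{1-Q^{-j-1}}{p-q}.$$
Then $Lr$ equals $\theta_j$ on layer $j\le n$, and is $O(1/M)$ on the last layer. For large $M$ we have $U\le1$ and $r^{\rm avg}\le1$. With $C$ independent of $n$ and $M$,
$$\|z(0)\|\le\|r\|\le CQ^{n/2},\qquad f_0\ge n/(p-q)-C.$$
At time $f_0-2$, every agent in layer $0$ still has error at least one. Letting $n\to\infty$ in (2) gives
$$\rho\le\tfrac12(p-q)\log Q=2\sqrt{a'b'}\operatorname{artanh}\sqrt{a'/b'}.$$
Now let $a'\to a$ and $b'\to b$.

*Proof of (b).* Constraint (S) holds by construction. If $U=0$, the agents already agree. Otherwise, translate and scale so that $r^{\rm avg}=0$ and $U=1$. Below, $C$ denotes constants depending only on $a,b,\rho,h$. For $V(x)=\sinh^2(\rho x)$ and real $x,y$, we claim that
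$$V'(x)\operatorname{sat}_1(2\rho(y-x))\le-2\rho V(x)+CV(y).\tag{10}$$

By symmetry, assume $x\ge0$. If $2\rho(x-y)\ge\tanh\rho x$, the saturated term is at most $-\tanh\rho x$, and (10) follows. Otherwise $x<\min\{2y,\,y+1/(2\rho)\}$. In that case $\sinh\rho x\le C\sinh\rho y$ and $\cosh\rho x\le C\cosh\rho y$, while the saturated term is at most $\min\{1,2\rho y\}\le C\tanh\rho y$. These bounds again give (10).

The vector $y(t)$ has zero mean and $\|Ly(t)\|_\infty\le1$. Lemma A.4 therefore gives $\sum_iV(y^i(t))\le Ce^{-2hat}\|r\|^2$. By (10), the function $W=\sum_iV(x^i)$ satisfies
$$\dot W\le-2\rho W+Ce^{-2hat}\|r\|^2,\qquad W(0)\le C\|r\|^2.$$
Since $ha>\rho$, we conclude that $\rho^2\|z(t)\|^2\le W(t)\le Ce^{-2\rho t}\|r\|^2$. ∎

**Remark IV.1** (Selecting a protocol). The slowed law (8) needs only the spectral bounds and the usual disagreement signal, and it protects every agent individually. Protocol (9) can be faster, but the agents must know $U$ and exchange $y$. In both cases $\kappa$ may grow as $\rho$ approaches its limit, and so may the period of (8). We do not claim that either supremum is attained.

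## V. Numerical Example

The example of [1] is the five-node wheel, whose distinct nonzero eigenvalues are $3$ and $5$. For $T=\frac12\log2$, every $g\in E_{\{3,5\}}$ satisfies
$$\int_T^\infty g=\tfrac7{15}\,g(T)-\tfrac{\sqrt2}{30}\,g(0).$$
Let each agent run the delay-free algorithm until $T$, hold $v^i(T)$ for $7/15$ time units, and then hold $-v^i(0)$ for $\sqrt2/30$ time units. This obeys (I), uses two stored samples, and reaches exact consensus before $t=0.861$. At that time the slowest delay-free mode still has more than $7\%$ of its initial size. Taking $v^i=e^{-3s}-e^{-5s}$ at a rim node in (1) shows that no protocol obeying (I) can guarantee consensus before $\frac13(5/3)^{3/2}\approx0.717$.

When only spectral bounds are known, the optimal acceleration factors are as follows.

| $b/a$ | $1.01$ | $5/3$ | $10$ | $\infty$ |
|---|---|---|---|---|
| Affine laws (3) under (I) | $1$ | $1$ | $1$ | $1$ |
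| All protocols under (I) | $3.36$ | $1.75$ | $1.57$ | $\pi/2$ |
| All protocols under (S) | $6.03$ | $2.66$ | $2.07$ | $2$ |

## VI. Conclusion

We found the optimal uniform rates of static average consensus on undirected graphs under two peak-effort constraints. When each agent must respect its own delay-free peak, linear outdated feedback approaches the best rate available to any protocol, but its weights cannot always sum to one. Allowing every agent the largest peak in the network raises the limiting acceleration factor from $\pi/2$ to $2$. The corresponding limits for directed graphs and time-varying references are left for future work.

## References

[1] H. Moradian and S. S. Kia, "A study on accelerating average consensus algorithms using delayed feedback," arXiv:1912.04442, 2019.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

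[3] H. Moradian and S. S. Kia, "On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems," arXiv:1812.04030.

[4] W. Qiao and R. Sipahi, "A linear time-invariant consensus dynamics with homogeneous delays: analytical study and synthesis of rightmost eigenvalues," *SIAM J. Control Optim.*, vol. 51, 2013.

[5] Y. Cao and W. Ren, "Multi-agent consensus using both current and outdated states with fixed and undirected interaction," *J. Intell. Robot. Syst.*, vol. 58, 2010.

[6] J.-W. Yi, L. Chai and J. Zhang, "Average consensus by graph filtering: new approach, explicit convergence rate and optimal design," arXiv:1808.01418.

[7] J.-W. Yi, L. Chai and J. Zhang, "Convergence rate of accelerated average consensus with local node memory: optimization and analytic solutions," arXiv:2110.09678.

[8] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," *Proc. American Control Conference*, 2007.

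[9] S. S. Kia, J. Cortés and S. Martínez, "Dynamic average consensus under limited control authority and privacy requirements," arXiv:1401.6463.

[10] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315.

[11] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[12] S. Gouëzel, F. Mathéus and F. Maucourant, "Sharp lower bounds for the asymptotic entropy of symmetric random walks," arXiv:1209.3378.

[13] V. Thomée, "Stability of difference schemes in the maximum-norm," *J. Differential Equations*, vol. 1, 1965.

## Appendix A. Auxiliary Inequalities

The first two lemmas identify $\Theta(\Lambda)$ as the effective duration of the signals in $E_\Lambda$.

**Lemma A.1** (Predicting the tail from the past). Let $\Lambda\subset[a,\infty)$ be a finite multiset, $0<\sigma<a$ and $T>0$. Suppose that
$$\delta:=\exp\big(a\,\Theta(\Lambda)\operatorname{artanh}(\sigma/a)-\sigma T\big)\le\tfrac12.$$
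For each $j\in\{1,2\}$ there is a real $\nu\in L^2(0,T)$ such that
$$\int_0^T\nu g=\int_T^\infty(s-T)^{j-1}g(s)\,ds\quad\text{for all }g\in E_\Lambda,\qquad \|\nu\|_1\le\delta\sqrt T\,\sigma^{1/2-j}.$$

**Lemma A.2** (A long plateau). Let $a>0$, let $\Lambda\subset[a,\infty)$ be a finite nonempty set, and write $\Theta=\Theta(\Lambda)$. There is a real sum $g(s)=\sum_{\mu\in\Lambda}c_\mu e^{-\mu s}$ with
$$\sup_{s\ge0}|g(s)|\le1,\qquad \int_0^\infty g\ge\Theta-6\sqrt{\Theta/a},\qquad |c_\mu|\le\frac2{|B_{\Lambda\setminus\{\mu\}}(\mu)|}.$$

The next lemma is a version of Zolotarev's problem in which a zero at $\mu$ costs $2/\mu$.

**Lemma A.3** (Attenuation per unit time). For $0<a<b<\infty$,
$$\sup_\Lambda\frac{-\log\max_{[a,b]}|B_\Lambda|}{\Theta(\Lambda)}=aK(a/b),$$
where $\Lambda$ ranges over the finite nonempty multisets in $[a,b]$.

**Lemma A.4** (Exponential moments). Let $0<a<b\le\infty$ and $0<\rho<\rho_{\rm S}$. There is $C=C(a,b,\rho)$ such that, on every graph in $\mathbb G(a,b)$, every zero-mean vector $f$ with $\|Lf\|_\infty\le1$ satisfies
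$$\sum_i\sinh^2(\rho f^i)\le C\|f\|^2.$$

## Appendix B. Proofs of Lemmas A.1–A.4

*Proof of Lemma A.1.* For $g\in E_\Lambda$, the rational function $\hat g/B_\Lambda$ is strictly proper and has all its poles in the right half-plane. Its $L^2$ norm on $\operatorname{Re}\lambda=-\sigma$ is therefore at most its $L^2$ norm on the imaginary axis. On the first line, convexity of $\operatorname{artanh}$ gives
$$\log|B_\Lambda|\le\sum_\mu2\operatorname{artanh}(\sigma/\mu)\le a\,\Theta(\Lambda)\operatorname{artanh}(\sigma/a),$$
and on the second line $|B_\Lambda|=1$. By Plancherel's theorem,
$$\|e^{\sigma(s-T)}g\|_{L^2(0,\infty)}\le\delta\|g\|_{L^2(0,\infty)}.$$
In particular $\|g\|_{L^2(T,\infty)}\le\frac12\|g\|_{L^2(0,\infty)}$, so $\|g\|_{L^2(0,\infty)}\le\frac2{\sqrt3}\|g\|_{L^2(0,T)}$. Since $\int_0^\infty s^{2j-2}e^{-2\sigma s}ds\le\frac12\sigma^{1-2j}$, the Cauchy–Schwarz inequality yields
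$$\Big|\int_T^\infty(s-T)^{j-1}g\Big|\le\delta\sigma^{1/2-j}\|g\|_{L^2(0,T)}.$$
Let $\nu$ represent this functional on $E_\Lambda$, viewed as a subspace of $L^2(0,T)$, and use $\|\nu\|_1\le\sqrt T\|\nu\|_2$. ∎

*Proof of Lemma A.2.* Put $\ell=4\sqrt{\Theta/a}$. Let $\varphi$ and $F$ be the density and distribution function of a sum of four independent uniform variables on $[0,\ell/4]$. Let $G$ be the continuous causal function with transform $B_\Lambda\hat\varphi/\lambda$. From the partial fractions
$$\frac{B_\Lambda(\lambda)}\lambda=\frac1\lambda-\sum_\mu\frac{2}{B_{\Lambda\setminus\{\mu\}}(\mu)\,(\lambda+\mu)},$$
we obtain, for $s\ge0$,
$$1-G(s+\ell)=\sum_\mu\frac{2e^{-\mu s}}{B_{\Lambda\setminus\{\mu\}}(\mu)}\int_0^\ell e^{-\mu(\ell-t)}\varphi(t)\,dt.\tag{11}$$
Expansion of the transform at zero gives $\int_0^\infty(1-G)=\Theta+\ell/2$.

Since $B_\Lambda(\mathrm i\omega)=\exp(-2\mathrm i\sum_\mu\arctan(\omega/\mu))$, we have
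$$|B_\Lambda(\mathrm i\omega)-e^{-\mathrm i\Theta\omega}|\le\Theta|\omega|^3/(3a^2).$$
Fourier inversion for the integrable function $G(s)-F(s-\Theta)$ then gives
$$|G(s)-F(s-\Theta)|\le\frac{\Theta}{3\pi a^2}\int_0^\infty\omega^2\min\Big\{1,\Big(\frac8{\ell\omega}\Big)^4\Big\}d\omega=\frac{32}{9\pi\sqrt{a\Theta}}=:\epsilon.$$
Thus $|1-G|\le1+\epsilon$. Set $g(s)=(1-G(s+\ell))/(1+\epsilon)$. Then $|g|\le1$, and the coefficient bounds follow from (11). Finally,
$$\int_0^\infty g\ge\frac\Theta{1+\epsilon}-\ell\ge\Theta-\Theta\epsilon-\ell\ge\Theta-6\sqrt{\Theta/a}.\qquad∎$$

*Proof of Lemma A.3.* The Schwarz–Christoffel integral
$$\int_0^\lambda\frac{d\zeta}{\sqrt{(1-\zeta^2/a^2)(1-\zeta^2/b^2)}}$$
maps the first quadrant onto a rectangle of width $\rho_{\rm I}=aK(a/b)$. The imaginary half-axis goes to the left side, and $[a,b]$ goes to the right side. Let $\Omega$ be its real part divided by $\rho_{\rm I}$, extended to the right half-plane by even reflection.

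The function $\Omega$ is continuous, takes values in $[0,1]$, and is harmonic off $[a,b]$. It equals $1$ on $[a,b]$, and $0$ on the imaginary axis and at infinity. Moreover, $\Omega(t)/t\to1/\rho_{\rm I}$ as $t\downarrow0$.

If $\max_{[a,b]}|B_\Lambda|=e^{-D}$, the maximum principle gives $\log|B_\Lambda|+D\Omega\le0$. Evaluating at $t>0$, dividing by $t$ and letting $t\downarrow0$ yields $D\le\rho_{\rm I}\Theta(\Lambda)$.

Conversely, $\Omega$ is superharmonic in the half-plane and has zero boundary values. By the Riesz decomposition theorem, it is the Green potential of a finite positive measure $m$ on $[a,b]$:
$$\Omega(\lambda)=\int\log\Big|\frac{\mu+\lambda}{\mu-\lambda}\Big|\,m(d\mu).$$
Differentiation at zero gives $\int(2/\mu)\,m(d\mu)=1/\rho_{\rm I}$.

Let $|m|$ be the mass of $m$. Choose $n$-point multisets $\Lambda_n\subset[a,b]$ such that $(|m|/n)\sum_{\mu\in\Lambda_n}\delta_\mu\to m$ weakly. Then $(|m|/n)\Theta(\Lambda_n)\to1/\rho_{\rm I}$. The kernel is nonnegative and jointly lower semicontinuous. Hence, for any convergent sequence $t_n\to t$ in $[a,b]$,
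$$\liminf_n\frac{|m|}n\big(-\log|B_{\Lambda_n}(t_n)|\big)\ge\Omega(t)=1,$$
and the same holds along subsequences. Applying this to a convergent subsequence of maximizers of $|B_{\Lambda_n}|$ on $[a,b]$ completes the proof. ∎

*Proof of Lemma A.4.* Comparing the Dirichlet forms of $(g,g)$ and $(g^2,\log g)$ is Ledrappier's argument, described in [12]. We add an oscillating test vector to exploit the bound $b$.

*Step 1: a scalar inequality.* For finite $b$, put
$$c=\operatorname{artanh}\sqrt{a/b},\quad \xi=\frac\pi{2c},\quad \alpha=\cosh^2c+c\coth c,\quad \beta=\sinh^2c-c\tanh c>0.$$
Direct calculation gives $\alpha a-\beta b=\rho_{\rm S}$. We claim that, for all real $y$,
$$2y\sinh y\cosh y\ge\alpha\sinh^2y-\beta(\sinh^2y+\sin^2\xi y).\tag{12}$$
Let $H(y)=2y\coth y+\beta\sin^2(\xi y)/\sinh^2y$. Since $H(c)=\alpha-\beta$, it suffices to show that $c$ minimizes $H$ on $(0,\infty)$. The derivative $H'$ has the sign of $1-\beta J$, where
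$$J(y)=\frac{\sin\xi y}{y}\left[\frac{\sin\xi y}{y}\cdot\frac{y\coth y-1}{y^2}+\frac{\sin\xi y-\xi y\cos\xi y}{y^3}\right]\frac{y^3}{\sinh y\cosh y-y}.$$
Every displayed fraction is positive and decreasing on $(0,2c)$. This is standard for $\sin(\xi y)/y$, and follows from the power series for the last fraction. For the other two, use
$$\frac{y\coth y-1}{y^2}=\sum_{k\ge1}\frac2{y^2+\pi^2k^2},\qquad \frac{\sin\xi y-\xi y\cos\xi y}{y^3}=\xi^2\int_0^1t\,\frac{\sin\xi ty}{y}\,dt.$$
Since $J(c)=1/\beta$, the minimum of $H$ on $(0,2c]$ is at $c$. For $y\ge2c$ we have $H(y)\ge2y\coth y\ge H(2c)$. This proves (12).

For $b=\infty$, take $\alpha=2$ and $\beta=\xi=0$, and read $\beta b$ as zero. Then (12) and $\alpha a-\beta b=\rho_{\rm S}$ are immediate.

*Step 2: summation over edges.* Fix $R>0$ so large that
$$\alpha a\big(1-(aR)^{-2}\big)>\rho+\beta b,\tag{13}$$
and let $D=\{i:f^i>R\}$. Since $\|f\|\le\|Lf\|/a\le\sqrt N/a$,
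$$|D|\le\|f\|^2/R^2\le N/(aR)^2.$$
Define, entrywise,
$$\phi=\max\{f-R,0\},\qquad g=e^{\rho\phi},\qquad \tilde g=e^{(1+\mathrm i\xi)\rho\phi}.$$
On $D$ we have $(L\phi)^i\le(Lf)^i\le1$. Off $D$ we have $g^i=\tilde g^i=1$.

Apply (12) with $y=\rho(\phi^i-\phi^j)/2$, multiply by $4w_{ij}g^ig^j$, and sum over the edges. Using $L\mathbf 1=0$, we obtain
$$\alpha\,g^\top Lg-\beta\,\tilde g^*L\tilde g\le\rho\,(g^2-\mathbf 1)^\top L\phi\le\rho\sum_{i\in D}(g^i)^2.$$
Put $X=\|g-\mathbf 1\|$. Since $g-\mathbf 1$ is supported on $D$, the spectral gap and the Cauchy–Schwarz inequality give $g^\top Lg\ge a(1-|D|/N)X^2$. Also $\beta\,\tilde g^*L\tilde g\le\beta b\|\tilde g-\mathbf 1\|^2$. Both $\|\tilde g-\mathbf 1\|$ and $(\sum_{i\in D}(g^i)^2)^{1/2}$ are at most $X+2\sqrt{|D|}$. Therefore
$$\alpha a\big(1-(aR)^{-2}\big)X^2\le(\rho+\beta b)\big(X+2\sqrt{|D|}\big)^2.$$
By (13), $X^2\le C|D|$. Consequently $\sum_{i\in D}e^{2\rho f^i}\le C|D|\le C\|f\|^2$, where the constants depend only on $a,b,\rho$. The same argument applies to $-f$. At the remaining nodes $|f^i|\le R$, so $\sinh^2(\rho f^i)\le C(f^i)^2$. Adding the three bounds proves the lemma. ∎
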